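# The Optimal Error Exponent of One-Shot Private Aggregation for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties each summarize their own records, one noisy sum of the summaries is released, and a classifier is decoded from it. We determine how close this classifier can be to the $\ell_2$-regularized logistic classifier trained on all $N$ records. Consider worst-case records in the unit ball and worst-case partitions, with fixed regularization $\lambda$, $(\epsilon,N^{-2})$-differential privacy for fixed $\epsilon<1$, and dimension $\log N\ll d\le N^{o(1)}$. The optimal distance is $N^{-\omega+o(1)}$, where

$$\omega=\min\Big\{1,\ \frac4\pi\arctan\sqrt{\lambda/\lambda_c}\Big\},\qquad \lambda_c\approx0.0141 .$$

A trusted curator achieves exponent $1$. Every exponent below $\omega$ is attained in polynomial time, and the lower bound allows summaries of any length, any noise distribution and any decoder. For $\lambda<\lambda_c$, the optimal exponent under noninteractive local privacy is $\omega/2$. These results follow from bounds for smooth convex margin losses, in which the exponent is governed by the widest lens in the complex plane on which the loss is analytic.

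## 1 Introduction

Holders of sensitive records often want a common classifier but cannot pool their data. Pathak, Rane and Raj [1] proposed an inexpensive design for this task. Each party does its training alone, and cryptography is used only to add the results and one noise vector. They sought a classifier within $O(1/n)$ of the pooled one, where $n$ is the size of the smallest dataset. They left parties with different data distributions to future work.

Averaging classifiers cannot give this guarantee for arbitrary data. In one dimension, let one party hold $n$ copies of the signed record $1$, and another $n$ copies of $0$. With $\sigma$ the sigmoid, the local classifiers are $0$ and the root $w_1$ of $\sigma(-w)=2\lambda w$. The pooled classifier solves $\sigma(-w)=4\lambda w$, which $w_1/2$ does not. The gap is independent of $n$, so Theorem 4.2 of [1] does not hold for all datasets.

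The parties could, however, add up something other than their classifiers. We therefore ask about the design itself: how accurate can any classifier decoded from one private sum be?

The answer depends on the complex singularities of the loss. The sigmoid has poles at $\pm i\pi$. While the classifier has norm below $\pi$, a Taylor expansion reduces training to adding up moments. Our subject is the regime beyond this radius. For classifiers of norm up to $B>\pi$ and sufficiently weak regularization, we show that the optimal error in high dimension is essentially the curator's error raised to the power $\frac4\pi\arctan(\pi/B)$.

We give a protocol that approaches this exponent for every partition. We prove a matching lower bound when each party holds one record. For weak enough regularization, a polynomial loss remains even with two parties. A second round removes the loss, so the obstacle is the lack of interaction, although the objective is smooth and strongly convex.

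The results are asymptotic in $N$, with constants that depend on the loss, $\lambda$ and $B$. Unlike [1], we treat dataset sizes as public, and our protocol satisfies approximate differential privacy. The lower bounds also cover pure differential privacy.

## 2 Differential Privacy

Two datasets are *adjacent* if one is obtained from the other by replacing one record.

**Definition.** A randomized map $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

Throughout, $0<\epsilon<1$ and $0<\delta<1/2$. A vector of Euclidean sensitivity $\Delta$ becomes $(\epsilon,\delta)$-private when each coordinate receives independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(2/\delta)}/\epsilon$ [3, Theorem A.1].

### 2.1 Related Work

A curator can perturb the pooled classifier [2]. With Gaussian noise, the error is $O(\sqrt{d\log(1/\delta)}/(\lambda N\epsilon))$. Private aggregation of local classifiers was developed further in [5, 6, 7]. Kirschte et al. [7] ask when noninteractive averaging matches centralized training, and exhibit heterogeneous data on which it fails.

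Replacing a loss by a polynomial is the idea of the functional mechanism [8]. It also underlies the noninteractive local protocols of [9, 10], including a quasi-polynomial sample bound for logistic regression [9]. Shalev-Shwartz, Shamir and Sridharan [11] approximate the sigmoid by series with controlled coefficients, which leads to polynomial rates without the sharp exponent. Our protocol follows this approach. It uses the random features of Kar and Karnick [12] and distributed noise as in [4]. Its new ingredient is an approximation with the optimal trade-off.

Smith, Thakurta and Upadhyay [13] asked whether private learning needs interaction. The closest earlier lower bound is that of Dagan and Feldman [14], for noninteractive local learning of large-margin classifiers and convex linear models. We borrow their idea of hiding a signal behind an unknown direction and nearly matching moments. Edmonds, Nikolov and Ullman [15] characterize noninteractive local query release by an approximate factorization norm. Our use of private partial sums is inspired by lower bounds for the shuffle model [16, 17]. Exponents arising from conformal maps appear in population recovery [18] and in numerical analytic continuation [19].

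To our knowledge, the optimal exponent for logistic regression beyond the Taylor radius was not known for either one secure sum or the noninteractive local model.

## 3 One-Shot Multiparty Classification Protocol

Parties $P_1,\dots,P_K$ hold datasets $D_1,\dots,D_K$ with $N$ records in total. We write a labeled example $(x,y)$ as $z=yx\in\mathbb R^d$ and assume $\|z\|\le1$. Let $\ell:\mathbb R\to\mathbb R$ be convex and three times continuously differentiable, and put $f=-\ell'$. For $\lambda,B>0$, the pooled classifier is

$$w^*=\operatorname*{argmin}_{\|w\|\le B}J(w),\qquad J(w)=\frac1N\sum_z\ell(w\cdot z)+\lambda\|w\|^2 .\tag{1}$$

Section 5 shows that the unconstrained logistic problem of [1] is a special case. The *error* of a protocol with output $\hat w$ is the supremum of $(\mathbb E\|\hat w-w^*\|^2)^{1/2}$ over all datasets of the given sizes.

**Definition.** In a *one-shot protocol*, $P_j$ computes a message $V_j$ from $D_j$, a public random seed and independent private coins. Messages lie in an arbitrary abelian group, assumed standard Borel. A hidden noise term $\eta$ may also be supplied, independent of the data and the private coins given the seed. The output is any randomized function of the seed and $\eta+\sum_jV_j$.

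For $t<K$, the protocol is *$t$-private* if the seed together with $\eta+\sum_{j\in H}V_j$ is $(\epsilon,\delta)$-differentially private for every set $H$ of at least $K-t$ parties.

This partial sum is what the aggregator learns by colluding with the parties outside $H$. The definition includes three cases of interest.

- **Noisy sums.** The messages are deterministic given the seed, and $\eta$ provides the privacy. This is the design of [1] with arbitrary summaries. If the full sum is private, the protocol is $(K-1)$-private, since dropping a party subtracts a term that depends only on the seed and that party's data.
- **Secure aggregation or shuffling with collusion.** Here $\eta=0$ and the parties randomize their own messages. A shuffler adds histograms of messages.
- **The noninteractive local model.** Here $K=N$, $t=K-1$ and $\eta=0$. Taking a product group lets the decoder see every message.

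Our protocol is tuned by

$$T=\frac{N\epsilon}{\sqrt{\chi\, d\log(2/\delta)}},$$

where $\chi=1$ if $\eta$ is available and $\chi=K/(K-t)$ otherwise. For $\chi=1$, the curator's error is $O(1/T)$. We assume $T\ge2$, since our upper bounds are otherwise trivial.

The protocol uses a polynomial $\sum_{k\le q}c_kx^k$ of degree $q=O(\log T)$ that approximates $f$. It is constructed in Lemma A.1. We also fix an iteration count $I=O(\log T)$ and a feature count $n_f=\lceil3^qT^2\rceil$.

### 3.1 Computing Local Summaries

The seed consists of independent uniform sign vectors $g_{i,k,l,h}\in\{\pm1\}^d$. For $0\le i<I$ and $0\le k\le q$, define $\phi_{i,k}:\mathbb R^d\to\mathbb R^{n_f}$ by

$$\phi_{i,k}(x)_l=n_f^{-1/2}\prod_{h=1}^k(g_{i,k,l,h}\cdot x).$$

Let $\bar\phi_{i,k}(x)$ equal $\phi_{i,k}(x)$ if $\|\phi_{i,k}(x)\|^2\le2$, and $0$ otherwise. For every $(i,k)$, party $P_j$ computes the matrix $\sum_{z\in D_j}z\,\bar\phi_{i,k}(z)^\top$.

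### 3.2 Publishing the Aggregate

Put $\tau=4\sqrt{I(q+1)\log(2/\delta)}/\epsilon$. If $\eta$ is available, it has independent $\mathcal N(0,\tau^2)$ entries. Otherwise, each party adds independent $\mathcal N(0,\tau^2/(K-t))$ noise to each of its entries. One secure sum publishes the noisy totals $Y_{i,k}$.

### 3.3 Decoding the Classifier

Let $L=2\lambda+\max_{|u|\le B}\ell''(u)$, and let $\Pi$ be the projection onto the ball of radius $B$. Starting from $w_0=0$, anyone can compute

$$w_{i+1}=\Pi\Big(w_i-\frac1L\Big[2\lambda w_i-\frac1N\sum_{k\le q}c_kB^k\,Y_{i,k}\,\phi_{i,k}(w_i/B)\Big]\Big).\tag{2}$$

The output is $\hat w=w_I$, and a test instance $x$ receives the label $\operatorname{sign}(\hat w\cdot x)$.

## 4 Theoretical Analysis

Constants $c,C$ may depend on $\ell,\lambda,B$ and the fixed parameters of each statement. They never depend on $N,K,d$ or the protocol.

### 4.1 Proof of Differential Privacy

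**Theorem 4.1.** *The protocol of Section 3 is $t$-private.*

*Proof.* Fix the seed. A record contributes $I(q+1)$ matrices, each of Frobenius norm at most $\sqrt2$. Every partial sum therefore has sensitivity at most $2\sqrt{2I(q+1)}$. A partial sum over at least $K-t$ parties carries Gaussian noise of variance at least $\tau^2$ per entry, which suffices by Section 2. □

### 4.2 Analysis of Excess Error

The function $\tanh$ maps the strip $|\operatorname{Im}s|<\pi/4$ conformally onto the unit disk. For $0<\beta\le1$, define the *lens*

$$\Omega(R,\beta)=\{R\tanh s:\ |\operatorname{Im}s|<\pi\beta/4\}.$$

This is the convex region between two circular arcs that meet at $\pm R$ with angle $\pi\beta$. Set

$$\omega(R)=\sup\{\beta\le1:\ f|_{(-R,R)}\text{ extends holomorphically to }\Omega(R,\beta)\},$$

with $\omega(R)=0$ if there is no such $\beta$. The function $\omega$ is nonincreasing. The proofs of the next two theorems are in the appendix.

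**Theorem 4.2.** *Let $R>B$ and $0<\beta<\omega(R)$. For every partition of the records, the protocol of Section 3 has error at most $CT^{-\beta}$. Given the data-independent coefficients $c_k$, its message length and number of arithmetic operations are polynomial in $N$ and $d$.*

The degree of the polynomial running time depends on $R/B$.

For the converse, the regularization must be weak enough that a fraction $\gamma$ of the records can push the classifier out to norm $r$. We express this through

$$\kappa(r)=\max_{0\le u\le r}uf(u).$$

**Theorem 4.3.** *Let $0<\gamma<1$ and $0<r<B$ satisfy $2\lambda r^2<\gamma\kappa(r)$, and let $\omega(r)<\beta<1$. Suppose that $K$ parties hold $m$ records each, $N=Km$, $d\ge C\log N$, $\delta\le N^{-2}$ and $\gamma K\le t<K$.*

*(a) For infinitely many $K$ and every $m$, every $t$-private one-shot protocol has error at least $cK^{1-\beta}/N$.*

*(b) For infinitely many $N$, every noninteractive local protocol has error at least $cN^{-\beta/2}$.*

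*(c) For the logistic loss, (a) and (b) hold for all large $K$ and $N$ respectively. Moreover, for all large $N$ and every $K\ge2$, every $t$-private one-shot protocol has error at least $N^{-1+c}$.*

The theorem places no limit on message length or computation. It does not cover randomized messages without collusion. In that setting, additive randomized encodings can carry out general secure computation through one sum, under cryptographic assumptions [20].

The two theorems meet in the following regime:

$$\ell,\lambda,B,\epsilon\text{ fixed},\qquad\delta=N^{-2},\qquad d/\log N\to\infty,\qquad d=N^{o(1)}.\tag{3}$$

**Corollary 4.4.** *Assume (3) and $K=N$. Suppose that $\omega$ is continuous at $B$, that $\omega(B)<1$, and that $2\lambda B^2<\gamma\kappa(B)$ for some $\gamma<1$. Then the supremum of the exponents $\beta$ for which $\lceil\gamma K\rceil$-private one-shot protocols achieve error $O(N^{-\beta})$ is $\omega(B)$. In the noninteractive local model it is $\omega(B)/2$.*

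*Proof.* We have $T=N^{1-o(1)}$ in the first case and $T=N^{1/2-o(1)}$ in the second. Let $R\downarrow B$ in Theorem 4.2 and $r\uparrow B$ in Theorem 4.3. □

Under these hypotheses, a loss that fails to be analytic at even one point of $(-B,B)$ admits no polynomial rate. For analytic losses, one more round restores the curator's exponent.

**Theorem 4.5.** *Suppose $\omega(R)>0$ for some $R>B$. There is a protocol with two successive sums, $(\epsilon,\delta)$-private against the same coalitions, with the following guarantee for every dataset. Conditionally on an event of probability $1-O(T^{-c})$, its root mean square distance from $w^*$ is $O(T^{-1}\log T)$.*

This proof is also in the appendix.

## 5 The Logistic Classifier

Let $\ell(u)=\log(1+e^{-u})$. Then $f(u)=\sigma(-u)$, whose poles are the odd multiples of $i\pi$. The lens $\Omega(R,\beta)$ meets the imaginary axis up to height $R\tan(\pi\beta/4)$, so

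$$\omega(R)=\min\Big\{1,\frac4\pi\arctan\frac\pi R\Big\}.$$

The maximum of $u\sigma(-u)$ is the number $\kappa\approx0.2785$ that solves $\kappa e^{\kappa}=1/e$. It is attained at $u=1+\kappa$. The unconstrained minimizer of $J$ satisfies

$$2\lambda\|w\|^2=\frac1N\sum_z(w\cdot z)\,\sigma(-w\cdot z)\le\kappa .$$

The problem of [1] is therefore (1) with $B=\sqrt{\kappa/(2\lambda)}$. Put $\lambda_c=\kappa/(2\pi^2)$.

**Theorem 5.1.** *For unconstrained $\ell_2$-regularized logistic regression in regime (3), the optimal error of a noisy-sum protocol on the worst partition is $N^{-\omega+o(1)}$, where*

$$\omega=\min\Big\{1,\frac4\pi\arctan\sqrt{\lambda/\lambda_c}\Big\}.$$

*The optimal worst-case expected excess empirical risk is $N^{-2\omega+o(1)}$. For $\lambda<\lambda_c$, both exponents are halved in the noninteractive local model.*

*Proof.* Theorem 4.2 gives the upper bounds.

Suppose $\lambda<\lambda_c$. For each $r\in(\pi,B)$ there is $\gamma<1$ with $2\lambda r^2<\gamma\kappa$. Both kinds of protocol are $(K-1)$-private. Apply Theorem 4.3 with $m=1$, and let $r\uparrow B$.

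Suppose $\lambda\ge\lambda_c$. Replacing one record of the all-zero dataset by a unit vector moves $w^*$ by at least $c/N$. Differential privacy then forces error $\Omega(1/N)$.

Finally, $J(\hat w)-J(w^*)$ lies between $\lambda\|\hat w-w^*\|^2$ and $(\lambda+\frac18)\|\hat w-w^*\|^2$. □

For $\lambda=10^{-2},10^{-3},10^{-4}$, the exponent $\omega$ is about $0.89$, $0.33$ and $0.11$. The experiments in [1] use $\lambda=1$, far above the threshold. For a fixed number $K\ge2$ of equal parties, Theorem 4.3(c) rules out exponent $1$ for noisy sums whenever $\lambda<(1-1/K)\lambda_c$.

## 6 Conclusion

In high dimension and on worst-case partitions, one noisy sum matches the curator's exponent for logistic regression exactly when $\lambda\ge\lambda_c$. Below this threshold, the poles of the sigmoid determine the best exponent. Two questions remain open here: the exact exponent when each party holds polynomially many records, and whether the same exponent is attainable under pure differential privacy.

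## Appendix

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *Let $R>B$, $0<\beta<\omega(R)$ and $T\ge2$. There are real numbers $c_0,\dots,c_q$ with $q\le C\log T$ such that*

$$\sup_{|x|\le B}\Big|f(x)-\sum_kc_kx^k\Big|\le CT^{-\beta},\qquad\sum_k|c_k|B^k\le CT^{1-\beta}\log T .$$

*Proof.* Fix $R'\in(B,R)$, and put $\theta=\pi\beta/4$ and $\xi=\frac4\pi\log T$. The closure of $\Omega(R',\beta)$ is a compact subset of $\Omega(R,\beta)$. Hence $F(s)=f(R'\tanh s)$ is holomorphic and bounded on $|\operatorname{Im}s|\le\theta$.

Following Hermite's interpolation formula, integrate over the boundary of this strip to define

$$G(s)=\frac1{2\pi i}\oint F(u)\,e^{-(u-s)^2}\,\frac{\cos\xi u-\cos\xi s}{(u-s)\cos\xi u}\,du .$$

The function $G$ is entire, and on the contour $|\cos\xi u|\ge\sinh\xi\theta\ge cT^\beta$.

For real $s$, the term with $\cos\xi u$ in the numerator integrates to $F(s)$ by Cauchy's formula. The other term is $O(T^{-\beta})$. Thus $|F-G|\le CT^{-\beta}$ on $\mathbb R$.

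For $|\operatorname{Im}s|\le\pi/4$, the difference quotient of the cosine has modulus at most $\xi\cosh(\xi\pi/4)\le\xi T$. Thus $|G|\le CT^{1-\beta}\log T$ there.

Now $G(\operatorname{artanh}(x/R'))$ is holomorphic on $|x|<R'$. By Cauchy's estimate, its $k$-th Taylor coefficient has modulus at most $CT^{1-\beta}(\log T)R'^{-k}$. Truncate at degree $C\log T$ and take real parts. □

Apply the lemma with some $\beta'\in(\beta,\omega(R))$. For $\|x\|,\|y\|\le1$ and a uniform sign vector $g$, we have $\mathbb E(g\cdot x)^2(g\cdot y)^2\le3$. So $\phi_{i,k}(x)\cdot\phi_{i,k}(y)$ has mean $(x\cdot y)^k$ and variance at most $3^k/n_f\le T^{-2}$. By Chebyshev's inequality, $\bar\phi_{i,k}(x)\ne\phi_{i,k}(x)$ with probability at most $T^{-2}$. Therefore

$$\mathbb E\big(\bar\phi_{i,k}(x)\cdot\phi_{i,k}(y)-(x\cdot y)^k\big)^2\le2T^{-2}.$$

The iterate $w_i$ is independent of the features and noise with index $i$. The noise in $N^{-1}Y_{i,k}\phi_{i,k}(w_i/B)$ thus has $L^2$ norm at most $\tau\sqrt{\chi d}/N\le CT^{-1}\log T$. By Minkowski's inequality, the bracket in (2) differs from $\nabla J(w_i)$ in $L^2$ by at most

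$$CT^{-\beta'}+C\,\frac{\log T}T\sum_k|c_k|B^k\le CT^{-\beta}.$$

On the ball, the exact projected gradient step is a contraction with factor $1-2\lambda/L$ and fixed point $w^*$. Hence

$$\|w_{i+1}-w^*\|_{L^2}\le(1-2\lambda/L)\|w_i-w^*\|_{L^2}+CT^{-\beta}.$$

Taking $I=\lceil(L/2\lambda)\log T\rceil$ gives the error bound. The cost is polynomial because $n_f=T^{O(1)}$. □

### A.2 Proof of Theorem 4.5

Choose $r_0>0$ so that $f$ is holomorphic and bounded within distance $2r_0$ of $[-B,B]$. Run the one-shot protocol with privacy $(\epsilon/2,\delta/2)$ to obtain $\tilde w$. By Markov's inequality, $\|\tilde w-w^*\|\le r_0$ with probability $1-O(T^{-c})$.

For $\|w-\tilde w\|\le r_0$, Cauchy's estimate gives

$$f(w\cdot z)=C\sum_ka_k(z)\,2^{-k}\big((w-\tilde w)\cdot z/r_0\big)^k,\qquad|a_k(z)|\le1 .$$

Run the protocol again with privacy $(\epsilon/2,\delta/2)$ and $q=\lceil\log_2T\rceil$, multiplying the contribution of record $z$ to block $k$ by $a_k(z)$. In (2), replace $c_kB^k$ by $C2^{-k}$ and $w_i/B$ by $(w_i-\tilde w)/r_0$. Start at $\tilde w$ and project onto $\{\|w\|\le B,\ \|w-\tilde w\|\le r_0\}$.

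The new coefficients have a bounded sum, so the preceding proof gives error $O(T^{-1}\log T)$ on the stated event. Privacy follows by composition. □

### A.3 A Signal Hidden Behind a Random Direction

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$ with its uniform probability measure. Let $\mu_p$ be the law of one coordinate of a uniform point. For a signed measure $\nu\ll\mu_p$, define

$$(Sg)(v)=\int\mathbb E\big[g(x)\mid v\cdot x=u\big]\,\nu(du),\qquad v\in\mathbb S,$$

where $x$ is uniform on $\mathbb S$. We write $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma A.2.** *Let $\omega(r)<\beta<1$. For every $M$ in an unbounded set of reals, there are an integer $3\le p\le C\log M$ and a signed measure $\nu$ such that:*

1. *$\|\nu\|\le1$, $\|\nu\|\to0$ as $M\to\infty$, and $|d\nu/d\mu_p|\le M^C$;*
2. *$S$ has operator norm at most $1/M$ on $L^2(\mathbb S)$;*
3. *$\alpha:=\int f(ru)\,d\nu\ge M^{-\beta}$ and $\alpha':=\big|\int uf'(ru)\,d\nu\big|\le\alpha M^{1/4}$.*

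*For the logistic loss, the set contains all large $M$.*

*Proof.* Put $\theta=\pi\omega(r)/4$ and $F(s)=f(r\tanh s)$, and fix a small $\rho>0$. The function $F$ has no holomorphic extension to the strip $|\operatorname{Im}s|<\theta+\rho$. By the identity theorem, it has none to some rectangle

$$\mathcal R=\{|\operatorname{Re}s|<x_1,\ |\operatorname{Im}s|<\theta+\rho\},\qquad x_1\ge1 .$$

Set $A=\rho/(2x_1^2)$, $x_0=A^{-1/2}$ and $\zeta(s)=is-As^2$. Define

$$I_\xi(\Psi)=\int_{-x_0}^{x_0}\Psi(s)\,e^{\xi\zeta(s)}ds .$$

Note that $\operatorname{Re}\zeta(x+iy)=-y-Ax^2+Ay^2$. Suppose $0\le y<\pi/4$ and $\Psi$ is holomorphic near $[-x_0,x_0]\times[0,y]$. Move the path to the other three sides of this box. On the vertical sides $\operatorname{Re}\zeta\le-1$, so

$$|I_\xi(\Psi)|\le Ce^{-\xi(y-\rho)}\sup|\Psi|,\tag{4}$$

where the supremum is over the box. For $y=0$, holomorphy is not needed.

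*Step 1: $|I_\xi(F)|\ge e^{-\xi(\theta+2\rho)}$ for arbitrarily large $\xi$.* Suppose not. Then $\mathcal L(w)=\int_0^\infty I_\xi(F)e^{-\xi w}d\xi$ is holomorphic for $\operatorname{Re}w>-\theta-2\rho$. This half-plane contains $\zeta(\mathcal R)$.

We have $\zeta(z)-\zeta(s)=-A(z-s)(z+s-i/A)$. Where $\operatorname{Re}\zeta(z)>0$, Fubini's theorem and partial fractions give

$$\int_{-x_0}^{x_0}\frac{F(s)}{z-s}\,ds=\zeta'(z)\,\mathcal L(\zeta(z))-\int_{-x_0}^{x_0}\frac{F(s)}{z+s-i/A}\,ds .$$

This holds near the negative imaginary axis in $\mathcal R$, and the right side is holomorphic on all of $\mathcal R$. So the Cauchy integral on the left continues holomorphically from the lower half of $\mathcal R$ to $\mathcal R$. Since $F$ is real, it also continues from the upper half, by conjugation. By the Sokhotski–Plemelj formula, the two continuations differ by $2\pi iF$ on $(-x_1,x_1)$. Hence $F$ extends to $\mathcal R$, a contradiction.

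For the logistic loss, the lowest pole of $F$ in the upper half-strip is simple and lies at $i\theta$. Moving the path just above it gives $|I_\xi(F)|=(c+o(1))e^{-\xi(\theta-A\theta^2)}$ with $c>0$. In this case the claim holds for all large $\xi$.

*Step 2: the measure.* Take a large $\xi$ from Step 1 and put $M=e^{\xi(\pi/4-3\rho)}$. Let $\nu$ be the image under $\tanh$ of one of the four measures $\pm\operatorname{Re}e^{\xi\zeta(s)}ds$ and $\pm\operatorname{Im}e^{\xi\zeta(s)}ds$ on $[-x_0,x_0]$. Choose it so that $\alpha\ge|I_\xi(F)|/2$. Then $\|\nu\|\le\sqrt{\pi/(A\xi)}$.

Apply (4) to $\Psi(s)=\tanh(s)f'(r\tanh s)$ with $y=\max\{\theta-\rho,0\}$. This gives $\alpha'\le Ce^{-\xi(\theta-2\rho)}$. Property 3 follows for small $\rho$ and large $\xi$.

*Step 3: the operator norm.* We use the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials [21, Chapter 2]. They state that $S$ acts on spherical harmonics of degree $k$ as multiplication by $\int P_k\,d\nu$, where

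$$P_k(u)=\mathbb E\big(u+iU\sqrt{1-u^2}\big)^k .$$

Here $U$ is one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Since $P_k$ is real,

$$\Big|\int P_k\,d\nu\Big|\le\mathbb E\,|I_\xi(Z_U^k)|,\qquad Z_U(s)=\tanh s+\frac{iU}{\cosh s}.$$

On the compact box of height $y=\pi/4-\rho$, we have $\max|\tanh s|<1$. So there is $u_0>0$ such that $|Z_U|\le1$ on this box whenever $|U|\le u_0$. For such $U$, (4) gives $|I_\xi(Z_U^k)|\le Ce^{-\xi(\pi/4-2\rho)}$, uniformly in $k$.

For the remaining $U$, we use $|Z_U|\le1$ on the real line and $\Pr[|U|>u_0]\le2e^{-(p-1)u_0^2/2}$. With $p=\lceil2\xi/u_0^2\rceil+1$, every eigenvalue has modulus at most $1/M$ for large $\xi$. This proves property 2.

Finally, $\nu$ has bounded density and is supported on $|u|\le\tanh x_0$. There the density of $\mu_p$ is at least $e^{-Cp}$. This completes property 1. □

### A.4 Proof of Theorem 4.3

Take $M,p,\nu$ from Lemma A.2. Asymptotic notation refers to $M\to\infty$, and we will always have $M\le CN$. We use only $p+1$ coordinates and mark the last by the subscript $0$. After projection, we may assume $\|\hat w\|\le B$.

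**The datasets.** Fix $r_1\in(r,B)$ with $2\lambda r_1^2<\gamma\kappa(r_1)$. Put $b=\sqrt{1-r^2/r_1^2}$, and fix a small constant $\gamma_0>0$. Let $\mu\gg\nu$ be a probability measure on $(-1,1)$, let $h=d\nu/d\mu$, and let $a\in(0,1]$ satisfy $a|h|\le1$. We choose $\mu$ and $a$ at the end.

Draw $v$ uniformly from $\mathbb S$. Given $v$, there are three kinds of records.

- There are $n\le\gamma_0N$ independent *signal records* $z_i=((r/r_1)x_i,\ bs_i)$. Here $v\cdot x_i\sim\mu$, and $x_i$ is uniform on $\mathbb S$ given $v\cdot x_i$. The sign $s_i\in\{\pm1\}$ has conditional mean $\pm a\,h(v\cdot x_i)$.
- There are $n'\ge(\gamma-\gamma_0)N$ *steering records*, each equal to $(\psi v,0)$.
- All other records are zero.

In *experiment $i$*, for $0\le i\le n$, the first $i$ signal records use the plus sign and the rest use the minus sign. Exactly $K-t-1$ parties, called *null parties*, hold only zeros. The others hold either steering records, or signal records and zeros.

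Put $w^\circ=(r_1v,0)$. Given $v$, the first $p$ coordinates of $\mathbb E\nabla J(w^\circ)$ equal $v$ times

$$2\lambda r_1-\frac nN\frac r{r_1}\int uf(ru)\,d\mu-\frac{n'}N\,\psi f(r_1\psi).$$

For small $\gamma_0$, this is positive at $\psi=0$. It is negative when $r_1\psi$ attains the maximum defining $\kappa(r_1)$. Choose $\psi\in[0,1]$ to make it zero. This choice is the same in all experiments.

Define

$$\Lambda=na,\qquad G=\sum_{i=1}^ns_if(r\,v\cdot x_i),\qquad H=2\lambda+\frac nNb^2\int\ell''(ru)\,d\mu .$$

Each summand of $G$ has mean $\pm a\alpha$.

**Lemma A.3.** *If $\Lambda\alpha\to\infty$, then $\|NHw_0^*/b-G\|_{L^2}=o(\Lambda\alpha)$, uniformly over the experiments.*

*Proof.* Condition on $v$ and let $\Delta=w^*-w^\circ$. Strong convexity gives $\|\Delta\|\le\|\nabla J(w^\circ)\|/(2\lambda)$. The vector $N\nabla J(w^\circ)$ has mean of norm at most $\Lambda\alpha$. Its centered part is a sum of $n$ independent bounded vectors. Hence

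$$\|\Delta\|_{L^4}\le C(\sqrt N+\Lambda\alpha)/N .$$

We have $\partial_0J(w^*)=0$ unless $\|w^*\|=B$, in which case $\|\Delta\|\ge B-r_1$. In both cases $|\partial_0J(w^*)|\le C\|\Delta\|^2$. Also $N\partial_0J(w^\circ)=-bG$. Taylor's theorem therefore gives

$$bG=N\,e_0^\top\nabla^2J(w^\circ)\,\Delta+O(N\|\Delta\|^2).$$

Now $N\nabla^2J(w^\circ)e_0=2\lambda Ne_0+b\sum_is_i\ell''(r\,v\cdot x_i)z_i$. Its mean is $NHe_0$ plus a vector of norm at most $\Lambda\alpha'$. Its centered part has $L^4$ norm $O(\sqrt N)$. Since $\Delta_0=w_0^*$, Hölder's inequality yields

$$\|NHw_0^*-bG\|_{L^2}\le\frac CN(\sqrt N+\Lambda\alpha'+\Lambda\alpha)(\sqrt N+\Lambda\alpha)\le C+C\Lambda\alpha\Big(\frac{M^{1/4}}{\sqrt N}+\alpha+\alpha'\Big).$$

The last step uses $\Lambda\le N$ and property 3. Both $\alpha$ and $\alpha'$ are $O(\|\nu\|)=o(1)$, which proves the lemma. □

An accurate classifier thus reveals $G$. The next lemma shows that one private sum cannot reveal it.

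For signal record $i$, let $Z$ denote the other records of the party that holds it. Call the placement *oblivious* if, for every $i$ and every experiment, $(v,Z)$ has a density $\mathcal D$ with respect to the product of the law of $v$ and some law for $Z$, and $\Pr[\mathcal D>2]\le N^{-2}$.

**Lemma A.4.** *Suppose the placement is oblivious, $\Lambda\le M/16$ and $\Lambda\alpha\to\infty$. Then, for large $M$, every $t$-private one-shot protocol has error at least $c\Lambda\alpha/N$.*

*Proof.* Suppose the error is smaller, and put $X=NH\hat w_0/b-G$. For small $c$, Lemma A.3 gives

$$\|X\|_{L^2}\le\Lambda\alpha/4\quad\text{in every experiment.}\tag{5}$$

We compare experiments $i-1$ and $i$. Let $X_i=X+s_if(r\,v\cdot x_i)$, which cancels the term of record $i$ in $G$.

Let $W$ consist of the seed and the sum of $\eta$, the null parties' messages, and the message of the party holding record $i$. This sum involves $K-t$ parties, so $W$ is differentially private. Its law $Q_{Z,z}$ given $Z$ and $z_i=z$ does not depend on $v$. Given $(W,Z,v)$, the law of $X_i$ does not depend on $z_i$ and is the same in both experiments. Let $\Phi(W,Z,v)$ be its mean, so that $|\Phi|\le CN$.

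Comparing with the zero record, we can write $Q_{Z,z}$ as $g_{Z,W}(z)\,Q_{Z,0}(dW)$ plus a positive measure of mass at most $\delta$, where $0\le g_{Z,W}\le e^\epsilon$. Let $\bar g_{Z,W}(x)$ be the value of $g_{Z,W}$ at the signal record $(x,+1)$ minus its value at $(x,-1)$. Then $|\bar g_{Z,W}|\le e$, and

$$\mathbb E_iX_i-\mathbb E_{i-1}X_i=a\,\mathbb E_{v,Z}\!\int\Phi(W,Z,v)\,(S\bar g_{Z,W})(v)\,Q_{Z,0}(dW)+O(a\delta N).\tag{6}$$

The event $\mathcal D>2$ contributes $O(a/N)$ to (6). On its complement, we pass to the product law, under which $v$ is independent of $(Z,W)$. Property 2 gives

$$\mathbb E_{v,Z}\,\mathbf 1_{\mathcal D\le2}\int(S\bar g_{Z,W})(v)^2\,Q_{Z,0}(dW)\le2e^2/M^2 .$$

Privacy in the reverse direction, Jensen's inequality and (5) give

$$\mathbb E_{v,Z}\int\Phi^2\,dQ_{Z,0}\le e\,\mathbb E_iX_i^2+C\delta N^2\le(\Lambda\alpha)^2$$

for large $M$. By Cauchy–Schwarz, (6) has absolute value at most $a(4\Lambda\alpha/M+C/N)$. This is at most $a\alpha$, because $\Lambda\le M/16$ and $N\alpha\ge\Lambda\alpha\to\infty$.

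The mean of $s_if(r\,v\cdot x_i)$ rises by $2a\alpha$ between the two experiments. Hence $\mathbb E_iX-\mathbb E_{i-1}X\le-a\alpha$. Summing over $i$ gives $\mathbb E_nX-\mathbb E_0X\le-\Lambda\alpha$, which contradicts (5). □

**Proof of (a).** Take $\mu=|\nu|/\|\nu\|$, $a=1$, $n=\lfloor M/16\rfloor$ and $K=\lceil M/(16\gamma_0)\rceil$. Give one signal record to each of $n$ parties, and fill $t+1-n$ parties with steering records. Then $Z$ consists of zeros, so the placement is oblivious. Also $\Lambda\alpha\ge cK^{1-\beta}\to\infty$. Lemma A.4 gives the bound.

**Proof of (b).** Take the same $\mu$ and $a$, now with $N=\lfloor(M/C_1)^2\rfloor$ for a large constant $C_1$ and $n=\lfloor\gamma_0N\rfloor$. We compare experiments $0$ and $n$.

For one signal party, let $Q_z$ be the joint law of the seed and its message on record $z$. Let $g_W(z)$ be the density of the absolutely continuous part of $Q_z$ with respect to $Q_0$, clipped to $[e^{-\epsilon},e^\epsilon]$. By privacy, $\|Q_z-g(z)Q_0\|_1\le2\delta$.

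Average these clipped densities over the two laws of the signal record. Both averages are at least $e^{-1}$, and they differ by $(S\bar g_W)(v)$. By property 2, the squared Hellinger distance between the party's two laws, averaged over $v$, is at most $C(M^{-2}+\delta)$.

Messages are independent given $v$ and the seed, and squared Hellinger distance is subadditive over products. The two experiments therefore give output laws at squared Hellinger distance at most $CN(M^{-2}+\delta)$. For large $C_1$ and $N$, their total variation distance is below $1/2$.

On the other hand, $G=\pm n\alpha+O_{L^2}(\sqrt n)$ in these experiments, and $\alpha\ge cN^{-\beta/2}\gg N^{-1/2}$. By Lemma A.3, a protocol with error below $c\alpha$ would identify the experiment from the sign of $\hat w_0$ with probability at least $0.9$. This is a contradiction.

**Proof of (c).** For the logistic loss, Lemma A.2 holds for all large $M$. So (a) and (b) hold for all large $K$ and $N$. If $K\ge\sqrt N$, the last claim follows from (a).

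Otherwise $m>\sqrt N$. Give $n=\lfloor\gamma_0m\rfloor$ signal records to one party, and fill $t$ parties with steering records. Take $\mu=\mu_p$, $M=n^{c'}$ and $a=M/(16n)$. By property 1, a small constant $c'>0$ ensures $a|h|\le n^{-3/4}$.

The points $x_l$ are now uniform and independent of $v$. With respect to independent fair signs,

$$\mathcal D=\prod_{l\ne i}\big(1\pm as_lh(v\cdot x_l)\big).$$

Given $v$, $\log\mathcal D$ is at most a sum of fewer than $n$ independent terms. Each is bounded by $n^{-3/4}$ in absolute value and has mean at most $n^{-3/2}$. Hoeffding's inequality gives $\Pr[\mathcal D>2]\le e^{-c\sqrt n}\le N^{-2}$, so the placement is oblivious.

Lemma A.4 now gives error at least $cM^{1-\beta}/N$. Since $M$ is at least a fixed positive power of $N$, this proves the claim. □
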